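# Minimal Latent Networks of Vector Autoregressive Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the latent part of a Vector Autoregressive (VAR) model from the lengths of the latent paths between observed processes. Salehkaleybar et al. proposed to explain these lengths by a network with the fewest latent nodes. They showed that finding one is NP-hard and gave recovery guarantees for trees. We determine when this principle is correct for sparse networks with cycles. Let the latent sub-network be a random $d$-regular directed graph on $m$ nodes, $d\ge5$, attached to $n$ observed processes. If $m\le(1-\epsilon)n\log_d n$, then with high probability the true network is the unique minimal one among all directed graphs. If $m\ge(1+\epsilon)n\log_d n$, it is not minimal. We also give a polynomial-time algorithm that finds the minimal network everywhere below the threshold.

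## 1 Introduction

Measured time series are usually a small part of a larger system, and feedback among the unmeasured parts is common in both economics and neuroscience. Consider observed processes $\vec X(t)\in\mathbb R^n$ and latent processes $\vec Z(t)\in\mathbb R^m$ with

$$\begin{bmatrix}\vec X(t+1)\\ \vec Z(t+1)\end{bmatrix}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}\begin{bmatrix}\vec X(t)\\ \vec Z(t)\end{bmatrix}+\begin{bmatrix}\vec\omega_X(t+1)\\ \vec\omega_Z(t+1)\end{bmatrix}.\tag{1}$$

Salehkaleybar et al. (2018) learn the latent structure in two steps. They first estimate the *linear measurements*, which are the supports of $A_r^*=A_{12}A_{22}^{r-1}A_{21}$. They then look for a network with these measurements and as few latent nodes as possible. Their work assumes $m\le n$, guarantees recovery of the true structure for certain trees, and leaves cycles in $A_{22}$ open. The underlying question is whether the smallest explanation of the measurements is the true one.

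**Contributions:** We answer this question for random regular latent sub-networks, in which cycles are everywhere. Given $l=\Omega(\log n)$ lags, there is a sharp threshold at

$$m=n\cdot\min(l,\log_d n).$$

Below it, every other consistent network has strictly more latent nodes than the true one. The competing network is unrestricted: it may be dense, irregular or cyclic. Above it, a collection of delay lines is smaller than the true network. A polynomial-time algorithm recovers the true network on both sides of the threshold. It therefore solves the NP-hard minimization problem on almost all instances of the model below the threshold. It also shows that just above the threshold the measurements still contain the answer, and only the minimality principle fails.

**Related works:** Patrinos and Hakimi (1972) reconstruct directed trees from distances, and Etesami, Kiyavash, and Coleman (2016) learn latent polytrees of processes. Jalali and Sanghavi (2012) and Geiger et al. (2015) identify parts of the transition matrix but not the latent sub-network. For undirected graphs with cycles, Anandkumar, Hassidim, and Kelner (2013) and Anandkumar and Valluvan (2013) give reconstruction algorithms under the promise that the graph is random or has large girth. They do not show that their output is smaller than every other explanation, which is our main concern.

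A consistent network is a nondeterministic automaton with one letter and several inputs and outputs. We use the view of states as rectangles (Kameda and Weiner 1970), and our crossing relation is the one behind fooling sets (Birget 1992). Unique minimal automata are known for special classes (Latteux, Roos, and Terlutte 2009). Any Hankel matrix formed from $l$ measurements has at most $n(l+1)/2$ rows or at most that many columns, so bounds from one such matrix reach only half of our threshold. We obtain the other half from a sequence of Hankel matrices chosen according to the competing network. We also borrow time-unrolled graphs from structural control (Poljak 1990) and the separation of short cycles from spectral graph theory (see Bordenave 2020).

## 2 Problem Definition

An *unobserved network* is a directed graph on the observed nodes $[n]$ and some latent nodes, with no edge between observed nodes. Walks and cycles below use latent nodes only. For a latent node $q$, define:

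- $S_q(r)$, the observed nodes with a latent child that reaches $q$ by a directed walk of length $r$;
- $T_q(s)$, the observed nodes with a latent parent that $q$ reaches by a directed walk of length $s$.

The set

$$M_{r+s}=\bigcup_q S_q(r)\times T_q(s)\tag{2}$$

depends only on $r+s$. Under faithfulness, $(i,j)\in M_r$ exactly when $[A^*_{r+1}]_{ji}\ne0$. Thus $M_0,\dots,M_{l-1}$ are the first $l$ linear measurements. A network is *consistent* with them if it produces the same sets. Networks that differ only in the names of their latent nodes are regarded as equal.

### System Model

**Assumption 1.** Fix $d\ge5$. The latent sub-network of the true network $G$ is uniform among the simple directed graphs on a set $V$ of $m$ nodes with all in-degrees and out-degrees equal to $d$. Each observed node $i$ has one latent child $a_i$ and one latent parent $b_i$, fixed in advance. The $a_i$ are distinct, and so are the $b_i$.

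We call the $a_i$ *entries* and the $b_i$ *exits*. The matrix $A_{11}$ is unrestricted. We write

$$\Lambda=\log_d m,\qquad p=n/m,\qquad k=\lceil\sqrt{\log n}\,\rceil,$$

and use "w.h.p." for probability tending to one as $m\to\infty$.

## 3 Identifiability of the Linear Measurements

The regression bound of Salehkaleybar et al. assumes that $A_{22}$ is acyclic. The following routine variant allows cycles.

**Proposition 1.** Suppose the transition matrix in (1) has spectral norm at most $\lambda<1$. Let the noises be independent, with covariances $\sigma_X^2I$ and $\sigma_Z^2I$, where $\sigma_Z\le\sigma_X$. The coefficients $B_r$ of the population regression of $\vec X(t+1)$ on $\vec X(t),\dots,\vec X(t-l)$ satisfy

$$\|B_r-A_r^*\|_2\le\frac{\lambda^l+\sigma_Z/\sigma_X}{(1-\lambda)^2},\qquad 1\le r\le l.$$

Thresholding therefore recovers the support of $A_r^*$ when its nonzero entries exceed twice this bound in absolute value. From here on the linear measurements are taken as given.

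## 4 Learning the Unobserved Network

### 4.1 When the Minimal Network Is the True One

**Theorem 1.** Fix $\epsilon,c>0$. Let $c\log m\le l\le\infty$ and $\tau=\min(l,\Lambda)$. Under Assumption 1, the following hold w.h.p. for the first $l$ linear measurements.

(a) If $m\le(1-\epsilon)n\tau$, then $G$ is the only consistent network with at most $m$ latent nodes.

(b) If $m\ge(1+\epsilon)n\tau$, then some consistent network has at most $(1+o(1))n\tau<m$ latent nodes. If also $m=O(n\log m)$, the minimum number is $(1+o(1))n\tau$.

The main step is the following dichotomy.

**Theorem 2.** Fix $\epsilon>0$ and $0<\theta_0<\theta<1$. Let $\theta_0\Lambda\le L\le\theta\Lambda$ and $n=\Theta(m/\Lambda)$. Under Assumption 1, w.h.p. every network $G'$ that has at most $m$ latent nodes and is consistent with $M_0,\dots,M_L$ either equals $G$ or has more than $(1-\epsilon)nL$ latent nodes.

### 4.2 Finding the Network in Polynomial Time

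Each latent node appears in $M_{2k}$ as a rectangle with two large sides. The Balanced Rectangle (BR) algorithm collects these rectangles.

**Algorithm 1: BR Algorithm**

1. **Input:** $M_k,M_{2k},M_{2k+1}$. Set $\kappa=\max_i|\{j:(i,j)\in M_k\}|$.
2. For each pair $i\ne i'$, set $T=\{j:(i,j),(i',j)\in M_{2k}\}$ and $S=\{i'':\{i''\}\times T\subseteq M_{2k}\}$.
3. Create a latent node for each distinct pair $(S,T)$ with $|S|,|T|\ge0.9\kappa$.
4. Add the edge $(S,T)\to(S',T')$ if $S\times T'\subseteq M_{2k+1}$.
5. Add $i\to(S,T)$ if $\{i\}\times T\subseteq M_k$, and add $(S,T)\to j$ if $S\times\{j\}\subseteq M_k$.

**Theorem 3.** Under Assumption 1, if $n\ge m/\log^2m$, then w.h.p. Algorithm 1 returns $G$ in polynomial time.

### 4.3 The Structure of Consistent Networks

We now state the lemmas behind these results. All proofs are in the Appendix.

**Definition 1.** The *unrolled graph* $\widehat G$ has *sites* $(v,t)\in V\times\mathbb Z$, and an edge $(u,t)\to(v,t+1)$ for every latent edge $u\to v$. A cycle of $G$, with directions ignored, is *short* if it has at most $\Lambda/100$ edges. Two opposite edges count as a cycle. A walk in $G$ or $\widehat G$ is *tame* if it uses no edge of a short cycle.

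The *mirror image* of a statement is obtained by reversing edges and time, and exchanging entries with exits. All lemmas also hold in mirror image.

**Lemma 1.** Let $n\ge m/\log^2m$. There is a constant $\alpha>0$ such that w.h.p.:

(a) The transition matrix of the random walk on $V$ has second singular value at most $0.9$.

(b) At most $m^{1/4}$ edges lie on short cycles. A connected subgraph of $G$ or $\widehat G$ with at most $\Lambda/10$ edges has at most one cycle.

(c) Every $U\subseteq V$ with $|U|\le m-n$ has at least $|U|+\alpha|U|(1-|U|/m)$ latent children along tame edges.

(d) For all $v\in V$ and $t\in\{k-1,k\}$, we have $0.93pd^t\le|T_v(t)|\le1.01pd^t$. Tame walks of length $k$ from $v$ reach at least $pd^k/2$ exits.

(e) For each fixed $\nu>0$, we have $M_r=[n]^2$ for all $r\ge(1+\nu)\Lambda$. This part holds for every $n$.

**Definition 2.** A *route of type* $(r,s)$, where $r,s\ge0$, is a directed path in $\widehat G$ from a site $(a_i,-r)$ to a site $(b_j,s)$. A directed path with $e$ edges has *weight* $d^{-e}$. The *box* $[\bar r,\bar s]$ consists of the routes with $r\le\bar r$ and $s\le\bar s$. Two routes are *crossed* if the start of each has a directed path to the end of the other.

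An *out-fork* at a site $x$ is a pair of tame directed paths from $x$ to exits that share only $x$. Paths of length zero are allowed. An *in-fork* is the mirror image.

**Lemma 2.** Assume Lemma 1(b), and let all paths lie in one time interval of length $\Lambda/400$.

(a) A tame directed path is the only directed path between its ends.

(b) A nonempty family of pairwise crossed tame routes has a common site.

(c) If two directed paths lead from one site to the two ends of an out-fork at $x$, one of them visits $x$.

(d) If four directed paths join the two starts of an in-fork at $(v,0)$ to the two ends of an out-fork at $(w,1)$, one of them uses the edge $(v,0)\to(w,1)$.

For the rest of this section assume the setting of Theorem 2, and put

$$\delta=\min(\epsilon/10,\,1/1000),\qquad h=16\lfloor\delta L/16\rfloor,\qquad \ell=\lceil\Lambda^{3/4}\rceil.$$

Only boxes with $\bar r+\bar s\le L$ are considered. The remaining lemmas hold w.h.p., simultaneously for all $G'$ and all sets of sites $C$.

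**Definition 3.** A set $C$ is *$\beta$-split* on a time interval $I$ if, for every $t\in I$, at most $(1-\beta)m$ of its sites have time $\le t$ and at most $(1-\beta)m$ have time $\ge t$.

**Lemma 3.** There is a constant $\beta>0$ with the following property. If $|C|\le m$ and $C$ meets every tame route of the box $[h,h]$, then either $C=V\times\{0\}$, or $C$ is $\beta$-split on $(h/4,h/2]$ or on its mirror image.

**Definition 4.** A node $q$ of $G'$ *covers* a route from $(a_i,-r)$ to $(b_j,s)$ if $i\in S_q(r)$ and $j\in T_q(s)$ in $G'$. A site is a *hub* of $q$ in a box if the routes of that box that visit the site and are covered by $q$ have total weight at least $\Lambda^{-3}$. A *hub system* for a box is a choice of at most one hub per node such that the routes of the box avoiding all chosen hubs have total weight $O(m\Lambda^{-3})$.

By (2), every route of a box is covered, and any two covered by the same node are crossed.

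**Lemma 4.** (a) Every box has a hub system. (b) The times of two hubs of one node in one box differ by $o(\Lambda)$.

**Definition 5.** A set $C$ *blocks row* $r$ if the random walk started at a uniform entry at time $-r$ meets $C$ by time $-r+\ell$ with probability at least $1-\delta$. *Blocking column* $s$ is the mirror image.

**Lemma 5.** Fix $\beta>0$ and let $|C|\le m$.

(a) Suppose $C$ is $\beta$-split on an interval of length at least $\ell$ inside $(-r+\ell,s-\ell)$. If $C$ blocks neither row $r$ nor column $s$, the routes of type $(r,s)$ avoiding $C$ have weight $\Omega(m\Lambda^{-2})$.

(b) If $C$ blocks all rows in $[r_1,r_2]$, it has at least $(1-2\delta)n(r_2-r_1+1)$ sites with times in $[-r_2,-r_1+\ell]$.

Together, these lemmas say that the nodes of $G'$ act as a cut in $\widehat G$. Either this cut is the layer at time zero, or it spends about $n$ nodes on every lag.

## 5 Conclusion and Future Work

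For random regular latent networks, minimizing the number of latent nodes identifies the true network, cycles included, up to $m\approx n\log_d n$ and no further. In that range the minimum can be computed in polynomial time. Our proof uses regularity and $d\ge5$. Smaller degrees and irregular ensembles remain open. We have also not removed the need for a large observed-to-latent noise ratio when the measurements are estimated by regression.

# Appendix

## A Proof of Proposition 1

Put $A_0^*=A_{11}$. Iterating (1) gives $\vec X(t+1)=\sum_{r=0}^lA_r^*\vec X(t-r)+\vec\omega_X(t+1)+\vec\xi$, where

$$\vec\xi=A_{12}A_{22}^l\vec Z(t-l)+\sum_{r<l}A_{12}A_{22}^r\vec\omega_Z(t-r).$$

Hence $\|\mathrm{Cov}(\vec\xi)\|_2^{1/2}\le(\lambda^l\sigma_X+\sigma_Z)/(1-\lambda)$. Let $\Gamma$ be the covariance of the regressors and $E=[B_r-A_r^*]_{r=0}^l$. Since $E$ gives the projection of $\vec\xi$ on the regressors, $E\Gamma E^T\preceq\mathrm{Cov}(\vec\xi)$.

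The filter $I-\sum_{r\ge0}A_r^*z^{r+1}$ has norm at most $1/(1-\lambda)$ on the unit circle. It maps $\vec X$ to $\vec\omega_X$ plus an independent process. Thus $\Gamma\succeq(1-\lambda)^2\sigma_X^2I$, and the bound follows. ∎

## B Proof of Lemma 1

We use the configuration model, which matches $dm$ outgoing half-edges uniformly to $dm$ incoming ones. It is simple with probability bounded away from zero, so statements that hold w.h.p. transfer to $G$. In this model, a fixed directed graph with $v$ nodes and $e=O(\Lambda)$ edges has, in expectation,

$$O(m^{v-e}d^e)\ \text{ copies.}\tag{3}$$

By symmetry, we may treat the set of exits as a uniform $n$-subset independent of the latent sub-network, and likewise the set of entries.

(a) A uniform $d$-regular bipartite graph w.h.p. has second eigenvalue at most $2\sqrt{d-1}+o(1)$ (Brito, Dumitriu, and Harris 2022). Our adjacency matrix is its biadjacency matrix conditioned on a zero diagonal, an event of probability bounded away from zero. Also $2\sqrt{d-1}/d\le0.8$.

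(b) By (3), the expected number of edges on short cycles is at most $\Lambda^{O(1)}(2d)^{\Lambda/100}=o(m^{1/4})$. A minimal connected graph with two cycles has $v=e-1$ and one of $O(e^3)$ undirected shapes. The expected number with $e\le\Lambda/10$ is at most $\Lambda^{O(1)}(2d)^{\Lambda/10}/m=o(1)$. If a connected subgraph of $G$ has at most one cycle, each component of its preimage in $\widehat G$ is a tree or a copy of it. This gives the claim for $\widehat G$.

(c) Let $u=|U|\le\sqrt m$ and expose the edges leaving $U$. The probability that more than $1.5u$ of them hit an already hit node is at most $(O(u/m))^{1.5u}$. A union bound over the at most $(3m/u)^u$ sets of each size shows that all such $U$ have at least $(d-1.5)u$ children. By (b), a node has at most two edges on short cycles. So at least $(d-3.5)u\ge1.5u$ children remain.

For larger $U$, apply one step of the walk to the indicator of $U$. Part (a) and Cauchy–Schwarz give at least $u/(0.81+0.19u/m)\ge u+0.19u(1-u/m)$ children. The loss of $m^{1/4}$ edges is negligible for $\sqrt m\le u\le m-n$.

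(d) By (b), the walks of length $t$ from $(v,0)$ merge at most once. A merge occurs at depth at least two, so they have between $(1-d^{-2})d^t\ge0.96d^t$ and $d^t$ distinct ends.

Also by (b), at most one tame walk of length at most $k$ from $v$ ends on a short cycle. Every non-tame walk of length $k$ begins with that walk followed by one of at most two edges. Hence at least $(1-2/d)d^k\ge0.6d^k$ walks are tame. Their ends are distinct by Lemma 2(a), whose proof uses only (b). Since $pd^{k-1}\gg\log m$, Chernoff's bound for the random set of exits and a union bound finish the proof.

(e) We may assume $\nu<1/4$. Fix $u,v\in V$. Grow breadth-first trees forward from $u$ and backward from $v$, alternating generations, to depth $j=\lceil(1/2+\nu/3)\Lambda\rceil$. Discard an edge if it meets a node already seen. Each such collision costs each tree at most one branch.

With probability $1-o(m^{-2})$, there are at most two collisions in the first $m^{1/10}$ steps. Later steps collide with probability $O(m^{-1/3})$. By Chernoff's bound, with probability $1-o(m^{-2})$ each later generation of size $x$ loses at most $x^{3/4}$ branches. Both frontiers then have $\Omega(d^j)$ free half-edges, and they fail to be joined with probability $\exp(-\Omega(m^{2\nu/3}))$. So all pairs are joined by walks of length $2j+1$, and hence by walks of every greater length. ∎

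## C Proof of Lemma 2

We first show the following.

> (★) If $P$ is a tame directed path and $W$ is a walk with the same ends, directions ignored, with $|P|+|W|\le\Lambda/100$, then $W$ contains every edge of $P$.

Otherwise an edge of $P$ lies on a cycle of $\widehat G$ with at most $\Lambda/100$ edges. The projection of this cycle to $G$ has minimum degree at least two. By Lemma 1(b) it is a short cycle, contradicting tameness. Part (a) is a special case of (★).

(b) Let $\pi:x\to y$ and $\pi':x'\to y'$ be crossed through $Q:x\to y'$ and $Q':x'\to y$. Suppose $\pi$ and $\pi'$ are disjoint. Apply (★) to the walk along $Q$, back along $\pi'$, and along $Q'$. It shows that $Q\cup Q'$ contains $\pi$. So the last site $z$ of $\pi$ on $Q$ also lies on $Q'$. Following $Q'$ to $z$ and then $Q$ gives a directed path from $x'$ to $y'$. By (a) this path is $\pi'$, a contradiction. Thus any two routes meet, and by (a) they meet in a subpath.

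Given three routes, pick a site in each pairwise intersection. By (a), the site with the median time lies on all three. Hence the intersections of one fixed route with the others are pairwise intersecting intervals. Such intervals have a common site.

(c) Let $P_1,P_2$ be the fork and $Q_1,Q_2$ the paths to its ends. The claim is clear if either $P_i$ has length zero. Otherwise, the walk along $P_2$, back along $Q_2$, and along $Q_1$ contains the first edge of $P_1$ by (★). This edge is not on $P_2$, so it is on $Q_1$ or $Q_2$.

(d) By the mirror image of (c), for each end of the out-fork one of the two paths to it visits $(v,0)$. Apply (c) to the parts of these two paths that begin at $(v,0)$. ∎

## D Proof of Lemma 3

Among the nodes $v$ with $(v,0)\notin C$, let $U_0$ consist of those for which every tame directed path from $(v,0)$ to an exit by time $h$ meets $C$. Let $U_0'$ be the mirror image. Every $v$ with $(v,0)\notin C$ belongs to $U_0\cup U_0'$, since otherwise a tame route avoids $C$. If both sets are empty, then $C=V\times\{0\}$.

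Suppose they are not both empty. Since $|C|\le m$, the number of sites of $C$ at nonzero times is at most $|U_0|+|U_0'|$. Let $c_t$ count the sites of $C$ later than $t$. After mirroring if necessary, $U_0\ne\emptyset$ and $|U_0|\ge c_0$.

For $t\le h$, let $U_t$ be the set reached at time $t$ from $U_0\times\{0\}$ by tame paths avoiding $C$. It contains no exit. By Lemma 1(c), the numbers $x_t=|U_t|-c_t$ satisfy

$$x_0\ge0,\qquad x_{t+1}\ge x_t+\alpha|U_t|(1-|U_t|/m).\tag{4}$$

In particular, $U_t\ne\emptyset$ and $|U_t|\ge c_t$ throughout.

Fix $t_0\in\{0,h/2\}$, and let $D$ be the part of $C$ with times in $(t_0,t_0+h/4]$. It suffices to show that $|D|>\beta m$ for both choices of $t_0$. Note that $|D|\le|U_{t_0}|$.

Suppose first that $|U_t|\le m/2$ for all $t\in[t_0,t_0+k]$. Then (4) gives

$$|U_{t_0+k}|\ge(\alpha/2)(1+\alpha/2)^{k-1}|U_{t_0}|\ge\Lambda^2|U_{t_0}|.$$

By Lemma 1(d), the tame paths of length $k$ from $U_{t_0+k}$ to exits have weight at least $p\Lambda^2|U_{t_0}|/2>|D|$. By regularity, those through any one site have weight at most one. So one of them avoids $D$, which is impossible.

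Hence $|U_t|>m/2$ for some $t\in[t_0,t_0+k]$. Let $W$ be the stationary random walk, and let $N$ count its visits to exits during $[t+k,t+h/8]$. By Lemma 1(a), and since $ph=\Theta(1)$,

$$\mathbb E[N\mathbf 1_{W_t\in U_t}]\ge(h/8-k)(p/2-0.9^k)=\Omega(1).$$

Two positions $j$ steps apart are both exits with probability at most $p^2+0.9^jp$, so $\mathbb E N^2=O(1)$. By Cauchy–Schwarz, $\Pr(W_t\in U_t,\ N>0)\ge2\beta$ for a constant $\beta>0$. On this event, the walk during $[t,t+h/8]$ is not tame or meets $D$. These events have probabilities $o(1)$ and at most $|D|/m$, respectively. Thus $|D|>\beta m$. ∎

## E Proof of Lemma 4

For a graph $F$ with $v(F)$ nodes and $e(F)$ edges, put $\phi(F)=e(F)-\Lambda(e(F)-v(F))$. The bound in (3) is then $O(d^{\phi(F)})$. The *cycle rank* of a connected graph is $e-v+1$.

**Step 1: Counting unions of paths.** We prove two facts.

(i) Two sites are joined by $O(1)$ directed paths of length at most $L$.

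(ii) Fix $N$. Then $\sum d^{-\phi(J)}\le m^{o(1)}$, where the sum is over $N$-tuples of directed paths of length at most $L$, with times in $[-L,L]$, whose union $J$ is connected.

There are at most $O(1)^e e^{2c}$ connected directed graphs with $e$ edges and cycle rank $c$. By (3), w.h.p. all connected subgraphs of $G$ with at most $N\Lambda$ edges have bounded cycle rank.

A union of $N$ directed walks has at most $2N$ nodes of in-degree or out-degree zero. With bounded cycle rank, all but $O(1)$ of its nodes therefore have in-degree and out-degree one. The same holds for each connected subgraph $F$ of such a union. These graphs fall into $\Lambda^{O(1)}$ isomorphism types. By (3) and Markov's inequality, w.h.p.

$$\sum_F d^{-\phi(F)}\le\Lambda^{O(1)}.\tag{5}$$

Thus $\phi(F)\ge-O(\log\Lambda)$. If $\phi(F)<0$, then $e(F)>v(F)$, and this bound forces $e(F)\ge\Lambda/2$. So $\phi(F)\ge-o(1)e(F)$ in all cases. By additivity, this also holds for disconnected subgraphs.

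Given $J\subseteq\widehat G$ as in (ii), let $F_j$ consist of the nodes and edges of $G$ with at least $j$ preimages in $J$. This is a subgraph, because different preimages of an edge have different tails and different heads. Therefore

$$\phi(J)=\sum_j\phi(F_j)\ge\phi(F_1)-o(\Lambda)\ge-o(\Lambda).\tag{6}$$

For (i), add the paths between the two sites one at a time, skipping those that add no edge. Every path after the first raises the cycle rank. A union of rank $c$ obtained this way has $\phi\le(c+1)\theta\Lambda-(c-1)\Lambda$. Apply (6) the first time $c$ exceeds $3/(1-\theta)$ to get a contradiction. So the rank is bounded, and there are at most $2^c$ paths.

For (ii), a given projection $F_1$ leaves $\Lambda^{O(1)}$ choices for the ends of the paths. By (i) it arises from $\Lambda^{O(1)}$ tuples. Now use (5) and (6).

**Step 2: Crossed routes usually form a tree.** Put $\gamma=(1-\theta)/2$, and fix $K\ge3$ with $\theta(1+2/K)\le1-\gamma$. Let $\pi_1,\dots,\pi_K$ be pairwise crossed routes in a box. For all $i\ne j$, fix a directed path from the start of $\pi_i$ to the end of $\pi_j$. Let $J$ be the union of all $K^2$ paths, and let $c$ be its cycle rank. We claim that

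$$e(J)\le\sum_i|\pi_i|+L(1+2/K)c.\tag{7}$$

Consider a step from time $t$ to $t+1$. By symmetry take $t<0$. Suppose $J$ has $w>0$ edges in this step, and $K'$ of the routes start by time $t$. Deleting these edges leaves $u$ earlier and $u'$ later components. Contracting the components shows that

$$w-u-u'+1\le c.$$

Every earlier component contains a start and every later one contains an end. So $u\le K'$ and $u'\le K$.

If $K'<K$, a later start is joined to all ends. Then $u'=1$ and $w\le K'+c$.

If $K'=K$, every earlier component is adjacent to every later one. So $w\ge uu'$ and $c\ge(u-1)(u'-1)$. Either $u+u'-1\le K$, or the larger of $u-1,u'-1$ is at least $K/2$ and the smaller is at most $2c/K$.

In every case $w\le K'+(1+2/K)c$. Summing over the at most $L$ steps proves (7).

Inequality (7) gives $\prod_i d^{-|\pi_i|}\le m^{1-\gamma c}d^{-\phi(J)}$. Give a tuple the product of the weights of its routes. By (ii):

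- all pairwise crossed $K$-tuples have total weight at most $m^{1+o(1)}$;
- those for which $J$ is not a tree have total weight at most $m^{1-\gamma+o(1)}$.

Since $K$ can be any large constant, the first bound shows that

$$\text{a pairwise crossed family in a box has weight at most }m^{o(1)}.\tag{8}$$

**Step 3: Proof of (a).** Assign each route of the box to one node covering it. Let $w_q$ be the weight assigned to $q$. Let $y_q$ be the weight of the $K$-tuples assigned to $q$ for which $J$ is not a tree. Then $\sum_qy_q\le m^{1-\gamma+o(1)}$. Discarding the nodes with $w_q<\Lambda^{-3}$ loses weight at most $m\Lambda^{-3}$.

For a remaining node $q$, draw $K$ of its routes independently, with probabilities proportional to weight. Their union $J$ is a tree except with probability $\eta=y_q/w_q^K$. In a tree, (★) holds for all paths. The proof of Lemma 2(b) then shows that the routes share a site and meet pairwise in subpaths.

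Fix $\pi_1$ with conditional failure probability at most $\eta$, and suppose $\eta<1/9$. Let $z$ be the first site of $\pi_1$ such that, with probability greater than $\sqrt\eta$, the set $\pi_2\cap\pi_1$ is a nonempty interval ending at or before $z$. This set fails to be a nonempty interval with probability at most $\eta$. It is an interval ending before $z$ with probability at most $\sqrt\eta$. Since $\pi_2$ and $\pi_3$ are independent, it is an interval beginning after $z$ with probability at most $\sqrt\eta$. So $z$ misses at most a fraction $3\sqrt\eta$ of the weight assigned to $q$. For $\eta\ge1/9$, any site satisfies this bound.

By Cauchy–Schwarz, the total weight missed is at most

$$\Lambda^{O(1)}\sum_q\sqrt{y_q}\le m^{1-\gamma/2+o(1)}.$$

Finally, discard the chosen sites that are not hubs of their nodes. This loses at most another $m\Lambda^{-3}$.

**Step 4: Proof of (b).** Let $q$ have hubs at times $t$ and $t'$. For some type $(r,s)$, it covers $\Omega(\Lambda^{-5}d^{r+s})$ routes through the first hub. By (i), their number is $O(|S_q(r)|d^{s-t})$. Thus $|S_q(r)|\ge d^{r+t}m^{-o(1)}$. Likewise $|T_q(s')|\ge d^{s'-t'}m^{-o(1)}$ for some $s'$ in the box. By (2), the routes of type $(r,s')$ covered by $q$ have weight at least $d^{t-t'}m^{-o(1)}$. Now (8) gives $t-t'\le o(\Lambda)$. Exchanging the hubs finishes the proof. ∎

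## F Proof of Lemma 5

(a) Run the stationary random walk during $[-r,s]$. The weight of a set of routes of type $(r,s)$ is $m$ times its probability. By Lemma 1(a), events $E,E'$ determined on opposite sides of a gap of $k$ steps satisfy

$$|\Pr(E\cap E')-\Pr(E)\Pr(E')|\le0.9^k=o(p^2).\tag{9}$$

Choose three windows of $k$ steps: one in $(-r+k,-r+\ell]$, one in the splitting interval, and one in $[s-\ell,s-k)$. By averaging, they can be chosen to contain $O(mk/\ell)=o(m)$ sites of $C$. They separate four stretches of time.

Since row $r$ is not blocked, the walk starts at an entry and avoids $C$ on the first stretch with probability at least $\delta p$. The mirror statement holds for the last stretch. Each middle stretch contains at most $(1-\beta)m$ sites of $C$, so the walk avoids them with probability at least $\beta$. By (9), all four events occur with probability at least $(\delta^2\beta^2-o(1))p^2$.

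The walk meets $C$ in a window with probability $o(1)$. By (9), it does so while starting at an entry and ending at an exit with probability $o(p^2)$. The routes avoiding $C$ therefore have weight $\Omega(mp^2)=\Omega(m\Lambda^{-2})$.

(b) Start the walk at a uniform entry. Averaged over the random set of entries, it visits an entry again within $\ell$ steps with probability at most $p\ell+o(1)=o(1)$. Here the $o(1)$ term accounts for returns to the start, which put the start on a short cycle. By Markov's inequality, w.h.p. this probability is $o(1)$ for the actual set of entries.

For each blocked row $r$, consider the paths of at most $\ell$ steps that begin at an entry at time $-r$, stop on first meeting $C$, and visit no further entry. They have weight at least $(1-2\delta)n$. Read backward from a fixed site of $C$, all such paths stop at their first entry. So their total weight over all rows is at most one per site. The count follows. ∎

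## G Proof of Theorem 2

For each node of $G'$ that covers a tame route of $[h,h]$, choose a site common to all such routes, using Lemma 2(b). Choose one at a nonzero time whenever possible. The resulting set $C$ satisfies the hypotheses of Lemma 3.

**Case 1: $C=V\times\{0\}$.** The nodes of $G'$ can then be identified with $V$, and $(v,0)$ is the only site common to the tame routes covered by $v$. Among these routes, either one ends at $(v,0)$ or two leave it by different edges. So they contain an out-fork at $(v,0)$, and likewise an in-fork.

Suppose $v\to w$ is an edge of $G'$. By consistency, the starts of the in-fork at $(v,0)$ are joined in $\widehat G$ to the ends of the out-fork of $w$, shifted to $(w,1)$. By Lemma 2(d), $v\to w$ is an edge of $G$. If $i\to v$ is an edge of $G'$, then $(a_i,0)$ reaches both ends of the out-fork at $(v,0)$. Lemma 2(c) gives $v=a_i$. Edges into observed nodes are symmetric. Hence $G'\subseteq G$.

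Conversely, let $v\to w$ be a latent edge of $G$. The four connections between the forks exist in $G$, so by consistency they exist in its subgraph $G'$. By Lemma 2(d), $G'$ contains $v\to w$. By Lemma 1(d), each observed node occurs in both coordinates of $M_k$, so its two edges are present too. Thus $G'=G$.

**Case 2: $C$ is split.** Discard the choices that are not hubs of their nodes. By Lemma 1(b), the non-tame routes of $[h,h]$ have weight $O(m^{1/4}\Lambda^3)$. So what remains is a hub system, and it is still split. By Lemma 5(a), for all $r,s\in[3h/4,h]$ it blocks row $r$ or column $s$. It therefore blocks all these rows or all these columns. By symmetry, assume rows.

Apply Lemma 5(b) to $[3h/4,13h/16]$ and to $[15h/16,h]$. We obtain two sets of nodes, each of size at least $nh/32\ge\beta'm$ for a constant $\beta'>0$. The first has hubs at times at least $-13h/16$, and the second at times at most $-15h/16+\ell$. A hub in one box is a hub in every larger box. By Lemma 4(b), every hub system of a box containing $[h,h]$ is therefore $\beta'$-split on an interval of length $\ell$ around $-7h/8$.

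Now take any box $[\bar r,\bar s]$ with $\bar r,\bar s\ge2h$, and a hub system for it from Lemma 4(a). By Lemma 5(a), the system blocks all rows in $[2h,\bar r]$ or all columns in $[2h,\bar s]$. By Lemma 5(b), one of the following holds in this box:

(R) At least $(1-2\delta)n(\bar r+1-2h)$ nodes have a hub at time $\le-h$.

(C) At least $(1-2\delta)n(\bar s+1-2h)$ nodes have a hub at time $\ge h$.

Start from $[2h,2h]$. Increase $\bar r$ by one if (R) holds, and otherwise increase $\bar s$ by one. Stop when $\bar r+\bar s=L$. Every box visited lies in the last one. In that box, at least $(1-2\delta)n(\bar r-2h)$ nodes have a hub at time $\le-h$, and at least $(1-2\delta)n(\bar s-2h)$ have a hub at time $\ge h$. These sets are disjoint by Lemma 4(b). The number of latent nodes of $G'$ is therefore at least

$$(1-2\delta)n(L-4h)\ge(1-6\delta)nL>(1-\epsilon)nL.\qquad∎$$

## H Proof of Theorem 3

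By Lemma 1(d), tame walks of length $k$ from $v$ reach at least $pd^k/2$ exits. One first edge accounts for at most $1.01pd^{k-1}\le0.21pd^k$ of them. So every site has an out-fork, and likewise an in-fork, with paths of length $k$. Also $0.83pd^k\le0.9\kappa\le0.91pd^k$.

Write $S_v=S_v(k)$ and $T_v=T_v(k)$. By Lemma 2(c), the starts of an in-fork at $(v,0)$ produce exactly $(S_v,T_v)$ in line 2, and different nodes produce different pairs. By Lemma 1(d), these pairs pass line 3.

Conversely, suppose $(S,T)$ comes from $i,i'$ and passes line 3. Consider the common descendants of $(a_i,-k)$ and $(a_{i'},-k)$ up to time $k$. At most two are minimal under ancestry, since three would give two cycles and contradict Lemma 1(b). A site at a positive time reaches at most $0.21pd^k$ exits at time $k$. So some minimal common descendant has time at most zero. Hence $T\supseteq T_v$ for some $v$, and $S\subseteq S_v$ by Lemma 2(c).

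We have $|S_v\setminus S|\le0.18pd^k$. So $S$ contains the starts of at least $0.32pd^k$ tame paths of length $k$ into $(v,0)$. This is more than one last edge can account for, so these paths contain an in-fork. By Lemma 2(c), $T\subseteq T_v$. Thus $(S,T)=(S_v,T_v)$.

Line 4 is correct by Lemma 2(d), and line 5 by Lemma 2(c). Every line takes polynomial time. ∎

## I Proof of Theorem 1

(a) Keep only $n'=\lceil m/((1-\epsilon)\tau)\rceil\le n$ observed nodes, and put $L=\lfloor(1-\epsilon/3)\tau\rfloor$. Then $n'=\Theta(m/\Lambda)$ and $m\le(1-\epsilon/3)n'L$. By Theorem 2, a consistent network with at most $m$ latent nodes agrees with $G$ on the latent nodes and on the retained observed nodes.

Let $i$ be any other observed node. If $i\to v$ is an edge of the competing network, then $(a_i,0)$ reaches both ends of an out-fork of length $k$ from $(v,0)$ to retained exits. So $v=a_i$ by Lemma 2(c). There is at least one such edge, since row $i$ of $M_k$ is nonempty. Edges into $i$ are symmetric.

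(b) For each observed node $i$, create a chain $i\to q_{i,0}\to\dots\to q_{i,j}$. Add an edge $q_{i,r}\to i'$ whenever $(i,i')\in M_r$. This network has $n(j+1)$ latent nodes and reproduces $M_0,\dots,M_j$.

If $l\le\Lambda$, take $j=l-1$. Otherwise, by Lemma 1(e), choose $j\le(1+o(1))\Lambda$ with $M_r=[n]^2$ for all $r\ge j-1$. Adding the edges $q_{i,j}\to q_{i,j-1}$ then reproduces every $M_r$. In both cases there are at most $(1+o(1))n\tau$ latent nodes.

When $m=O(n\log m)$, apply Theorem 2 with an arbitrarily small fixed $\epsilon'$ and $L=\lfloor(1-\epsilon')\tau\rfloor$. This gives the matching lower bound. ∎
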